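# How Often Can One Census Violate Quota? Sylvester's Sequence and the Jefferson and Adams Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A divisor method of apportionment may give a state more than its upper quota or less than its lower quota. The likelihood of such a violation is usually computed for random or generic populations. This paper asks what can be guaranteed for all populations. If a census of $n$ states is fixed and the house size varies, how small can the long-run proportion of house sizes without a violation be?

The Jefferson and Adams methods are shown to have the same infimum $c_n$ for this proportion. We prove $c_3=1/2$, $c_4=1/8$ and $c_5=1/72$. For every $n\ge3$ we prove $0<c_n\le 1/(2L_{n-3}^2)$, where $L_0,L_1,\ldots=1,2,6,42,1806,\ldots$ are the Sylvester numbers minus one. This bound has the correct exponent: $c_n=\gamma^{-(1+o(1))2^{n-1}}$ with $\gamma=1.264\ldots$. Equality in the bound is left open for $n\ge6$. In contrast, the Webster, Dean and Huntington-Hill methods satisfy quota for a long-run proportion of at least $1/(n2^n)$ of house sizes, for every census.

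## 1. Introduction

An apportionment method divides $M$ seats among $n$ states according to population. The *quota rule* asks that each state receive its exact share rounded up or down. Divisor methods avoid the classical apportionment paradoxes, but Balinski and Young (2001) showed that none of them always obeys this rule.

Wunder and Cutrone (2025) gave tests for quota violations in three states and used them to compute the probability of a violation. Their tables depend strongly on the distribution of the populations. For the Adams method with $M=15$, the probability is about $3\%$ under one Dirichlet distribution and about $27\%$ under another. This raises several questions. How large can the frequency of violations be if nothing is assumed about the populations? Could one census violate quota at almost every house size? If not, which censuses come closest?

This paper shows that every census satisfies quota at a positive proportion of house sizes, bounded below in terms of $n$ alone, under each of the five classical methods. For the Jefferson and Adams methods the best guarantee is found exactly for $n=3,4,5$, and its logarithm is found asymptotically as $n\to\infty$. The bad censuses have one dominant state. The other states divide the remaining population in the proportions $\frac12,\frac13,\frac17,\frac1{43},\ldots$, with the last two sharing what is left.

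The closest work on apportionment is Janson (2014), which also fixes the populations and varies the house size. Janson finds the limiting law of the seat excesses for shares that are linearly independent over $\mathbb Q$, deduces violation frequencies, and discusses dependent shares. For independent shares the worst case is only $1/(n-1)!$ (see Section 9), so the doubly exponential decay found here comes from arithmetic relations among the populations. Wunder and Cutrone (2026) study violations caused by minimum allocations. To our knowledge, the worst case over all censuses has not been considered before.

The tools come from the study of lattice simplices with interior lattice points. Our examples are modeled on the simplices of Zaks, Perles and Wills (1982). Our lower bound adapts arguments of Hensley (1983), Lagarias and Ziegler (1991), Pikhurko (2001), and Averkov, Krümpelmann and Nill (2020). Section 7 explains why their volume bounds do not directly give the correct exponent here.

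## 2. Preliminary Notation and Definitions

A *census* is a vector $p=(p_1,\ldots,p_n)$ of positive populations, scaled so that $\sum p_i=1$. With $M$ seats, the *standard quota* of state $i$ is $q_i=Mp_i$. An integer vector $a$ *satisfies quota* if $\lfloor q_i\rfloor\le a_i\le\lceil q_i\rceil$ for all $i$. Equivalently, $|a_i-q_i|<1$ for all $i$.

**Definition 2.1** (Divisor Method). Let $d:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ be strictly increasing, and put $d(-1)=0$. A vector $a\in\mathbb Z_{\ge0}^n$ with sum $M$ is an *apportionment* for $d$ if some multiplier $\tau>0$ satisfies
$$d(a_i-1)\le\tau p_i\le d(a_i)\quad\text{for all }i.$$

| Method | $d(s)$ |
|---|---|
| Adams | $s$ |
| Jefferson | $s+1$ |
| Webster | $s+\frac12$ |
| Huntington-Hill | $\sqrt{s(s+1)}$ |
| Dean | $2s(s+1)/(2s+1)$ |

**Definition 2.2** (Guaranteed Frequency). A house size $M$ is *safe* for a method $A$ and a census $p$ if every apportionment of $M$ seats satisfies quota. Put
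$$\varphi_A(p)=\liminf_{N\to\infty}\frac{\#\{M:\ n\le M\le N,\ M\text{ is safe}\}}{N},\qquad c_n(A)=\inf_p\varphi_A(p),$$
where the infimum is over all censuses of $n$ states.

**Definition 2.3** (Weight Vector). Put $r=n-1$. A *weight vector* is a vector $w\in\mathbb R_{>0}^r$ with sum $1$. Writing $\{x\}$ for the fractional part of $x$, define
$$F_w(u)=\sum_{i=1}^r\{uw_i\},\qquad \rho(w)=\lim_{U\to\infty}\frac1U\,\mathrm{length}\{u\in[0,U]:F_w(u)<1\}.$$

*Sylvester's sequence* $s_1,s_2,\ldots=2,3,7,43,\ldots$ is defined by $L_0=1$, $s_{j+1}=L_j+1$ and $L_{j+1}=L_js_{j+1}$. Induction gives
$$L_j=s_1\cdots s_j,\qquad \sum_{i=1}^j\frac1{s_i}=1-\frac1{L_j},\qquad L_j^2\le L_{j+1},\qquad L_j<2^{2^j}.$$
Also $\ln L_j=2^{j+1}\ln\gamma+O(1)$ for a constant $\gamma=1.26408\ldots$ (Aho and Sloane 1973).

## 3. Results

The main theorems are collected here under the numbers they carry later. Throughout, $n\ge3$.

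**Theorem 5.3** (Frequency Estimate). *Let $A$ be the Jefferson or Adams method. Let $p_n$ be a largest population, and put $\varepsilon=1-p_n$ and $w=(p_1,\ldots,p_{n-1})/\varepsilon$. Then*
$$\rho(w)\le\varphi_A(p)\le\rho(w)+5\varepsilon.$$
*In particular, both methods have the same guaranteed frequency $c_n=\inf_w\rho(w)$.*

**Theorem 6.3** (Three, Four and Five States). *$c_3=1/2$, $c_4=1/8$ and $c_5=1/72$.*

**Theorem 7.5** (Any Number of States). *For every $n\ge3$,*
$$\frac{(16n)^{-2n\cdot2^{n/2}}}{L_{n-3}^2}\le c_n\le\frac1{2L_{n-3}^2}.$$
*Consequently $\ln(1/c_n)=2^{n-1}\ln\gamma+O(2^{n/2}\,n\ln n)$.*

**Theorem 8.1** (The Other Classical Methods). *Suppose the divisor function of $A$ satisfies $d(s)-s\to\delta\in(0,1)$, and put $K=\lceil1/\min(\delta,1-\delta)\rceil$. Then $c_n(A)\ge1/(nK^n)$. For the Webster, Dean and Huntington-Hill methods, $c_n(A)\ge1/(n2^n)$ and $c_3(A)=1$.*

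## 4. Background Information

### 4.1 Assumptions

House sizes satisfy $M\ge n\ge3$, and state $n$ has a largest population. Ties are allowed. Inequalities between vectors are read coordinatewise.

### 4.2 Introductory Lemmas and Definitions

Fix a weight vector $w$. Let $\Lambda$ be the closure of the subgroup $\mathbb Z^r+\mathbb Rw$ of $\mathbb R^r$. Let $\mu$ be Haar measure on $\Lambda$, viewed as a measure on $\mathbb R^r$ and scaled so that $\mu([0,1)^r)=1$. It induces the Haar probability measure on the compact connected group $\Lambda/\mathbb Z^r$, and $\mathbb E$ denotes expectation for that measure.

Put $w_0=1$ and $y_0=y_1+\cdots+y_r$. Each of $y_0,\ldots,y_r$ defines a nontrivial character of this connected group, so each is uniformly distributed modulo $1$.

**Lemma 4.1** (Equidistribution). *The limit $\rho(w)$ exists and equals $\mu(\Delta)$, where $\Delta=\{y\ge0:y_0<1\}$. The same limit is obtained on $[-U,0]$.*

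*Proof.* By the Kronecker-Weyl theorem, both half-lines of $\mathbb Rw$ are equidistributed in $\Lambda/\mathbb Z^r$. The boundary of $\Delta$ is $\mu$-null, since one of $y_0,\ldots,y_r$ is an integer there. ∎

Let $\psi(x)=\{x\}-\frac12$. For $x>0$, put $g(x)=1/(ab)$ if $x=a/b$ in lowest terms, and $g(x)=0$ if $x$ is irrational. The next formula is classical (Franel 1924).

**Lemma 4.2.** *For $0\le i,j\le r$, $\ \mathbb E[\psi(y_i)\psi(y_j)]=g(w_i/w_j)/12$.*

*Proof.* In $L^2$ we have $\psi(x)=-\sum_{k\ge1}\sin(2\pi kx)/(\pi k)$. The characters defined by $ky_i$ and $ly_j$ agree on $\Lambda$ exactly when $kw_i=lw_j$. The expectation is therefore $\sum 1/(2\pi^2kl)$, taken over the positive solutions of this equation. There are none if $w_i/w_j$ is irrational. If $w_i/w_j=a/b$ in lowest terms, the solutions are $(k,l)=(hb,ha)$ with $h\ge1$, and the sum is $1/(12ab)$. ∎

The proof of the following lemma is the argument of Soundararajan (2005) for Egyptian fractions, written for real numbers.

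**Lemma 4.3.** *Suppose $y_1\ge\cdots\ge y_t>0$ and $y_1\cdots y_j\le1-(y_1+\cdots+y_j)$ for $1\le j\le t$. Then $y_1+\cdots+y_t\le1-1/L_t$.*

*Proof.* Use induction on $t$, the case $t=0$ being trivial. If $y_1\cdots y_t\ge1/L_t$, the hypothesis with $j=t$ gives the claim.

Otherwise put $z_i=1/(s_iy_i)$, so that $z_1\cdots z_t>1$. Let $\ell$ be the largest index with $z_\ell\cdots z_t\ge1$. Then $z_\ell\cdots z_j\ge1$ for $\ell\le j\le t$, and the AM-GM inequality gives $\sum_{i=\ell}^j(z_i-1)\ge0$. Since the $y_i$ are nonincreasing, summation by parts gives $\sum_{i=\ell}^ty_i(z_i-1)\ge0$. That is, $\sum_{i=\ell}^ty_i\le\sum_{i=\ell}^t1/s_i$. Add the inductive bound for $y_1+\cdots+y_{\ell-1}$. ∎

## 5. Structure and Frequency of Safe House Sizes in the Jefferson and Adams Methods

### 5.1 A Test for Safe House Sizes

The two methods can be treated together by allowing negative house sizes. For $M\in\mathbb Z$, call $a\in\mathbb Z^n$ a *J-vector for $M$* if $\sum a_i=M$ and some $\tau\in\mathbb R$ satisfies
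$$a_i\le\tau p_i\le a_i+1\quad\text{for all }i.\tag{1}$$
A Jefferson apportionment of $M$ seats is a J-vector for $M$. If $a$ is an Adams apportionment of $M$ seats, then $-a$ is a J-vector for $-M$. This change of sign preserves the quota condition $|a_i-Mp_i|<1$.

**Lemma 5.1** (Safe House Size Test). *Let $t\in\mathbb R$ satisfy $\sum_{i<n}\{tp_i\}<1$. Then every J-vector for $M=\lfloor t\rfloor$ satisfies quota.*

*Proof.* Summing (1) gives $\tau\ge M$. If $\tau=M$, then $a=Mp$. Otherwise $a_i\ge\tau p_i-1>Mp_i-1$. So it remains to exclude $a_j\ge Mp_j+1$.

Suppose this holds for some $j$. Put $m_i=\lfloor tp_i\rfloor$. The hypothesis gives
$$\sum_{i<n}m_i>(1-p_n)t-1\ge(1-p_n)M-1.\tag{2}$$
By (1), $\tau\ge M+1/p_j>t$. Hence $a_i>tp_i-1$, and so $a_i\ge m_i$ for every $i$.

If $j=n$, then (2) gives $\sum a_i>M$, a contradiction.

If $j<n$, then $a_j\ge Mp_j+1>tp_j$, so $a_j\ge m_j+1$. Also $a_n\ge\tau p_n-1\ge Mp_n+p_n/p_j-1\ge Mp_n$. Again (2) gives $\sum a_i>M$. ∎

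For $n=3$ and $t=M$, this recovers the fact, shown by Wunder and Cutrone (2025), that a Jefferson violation requires $\{q_1\}+\{q_2\}\ge1$. Allowing real $t$ is what yields a bound for every census. The test has an approximate converse when one state is dominant.

**Lemma 5.2.** *Suppose $\varepsilon=1-p_n\le\frac12$. If some J-vector for $M$ satisfies quota, then $\sum_{i<n}\{(M+4)p_i\}<1+4\varepsilon$.*

*Proof.* We have $a_n<Mp_n+1$, so $\tau\le(a_n+1)/p_n<M+4$. Therefore
$$\sum_{i<n}\lfloor(M+4)p_i\rfloor\ge\sum_{i<n}a_i=M-a_n>\varepsilon M-1.$$
Subtract this from $\sum_{i<n}(M+4)p_i=\varepsilon(M+4)$. ∎

Together the two lemmas give the following.

**Theorem 5.3** (Frequency Estimate). *Let $A$ be the Jefferson or Adams method. Let $p_n$ be a largest population, and put $\varepsilon=1-p_n$ and $w=(p_1,\ldots,p_{n-1})/\varepsilon$. Then*
$$\rho(w)\le\varphi_A(p)\le\rho(w)+5\varepsilon.$$
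*In particular, both methods have the same guaranteed frequency $c_n=\inf_w\rho(w)$.*

*Proof.* Consider the Jefferson method, and note that $\sum_{i<n}\{tp_i\}=F_w(\varepsilon t)$. The set of $t\in[n,N+1)$ that pass the test has length $\rho(w)N+o(N)$. By Lemma 5.1, it is covered by the intervals $[M,M+1)$ with $M$ safe. This proves the lower bound.

For the upper bound we may assume $\varepsilon\le\frac12$. On $[0,U]$, the function $F_w$ has at most $\sum_i Uw_i+O(1)=U+O(1)$ linear pieces, each of slope $1$. So the set where $F_w<1+4\varepsilon$ is a union of at most $U+O(1)$ intervals, of total length at most $(\rho(w)+4\varepsilon)U+o(U)$.

An interval of length $\ell$ contains at most $\ell/\varepsilon+1$ multiples of $\varepsilon$. Take $U=\varepsilon(N+4)$. By Lemma 5.2, at most $(\rho(w)+5\varepsilon)N+o(N)$ house sizes $M\le N$ admit any apportionment that satisfies quota.

For the Adams method, apply the same arguments on the negative half-line, using Lemma 4.1. Finally, every weight vector $w$ arises from the censuses $(\varepsilon w,1-\varepsilon)$ with $\varepsilon$ arbitrarily small. ∎

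**Remark 5.4.** The proof shows that $c_n$ is unchanged if ties are always broken in favor of quota, or if $\liminf$ is replaced by $\limsup$.

### 5.2 Motivating Example

Take four states with populations $21,14,6,1$, and a much larger fifth state. Then $w=(\frac12,\frac13,\frac17,\frac1{42})$. Write $u=m+\theta$ with $m\in\mathbb Z$ and $0\le\theta<1$. Then
$$F_w(u)=\theta+\left(\left\{\tfrac m2\right\}+\left\{\tfrac m3\right\}+\left\{\tfrac m7\right\}+\left\{\tfrac m{42}\right\}\right).$$
The bracket is a nonnegative integer, and it vanishes only when $42$ divides $m$. Thus $\rho(w)=1/42$. So in the long run both methods violate quota at about $41$ of every $42$ house sizes. Changing how the two smallest states share their population makes this worse still.

### 5.3 Sylvester Censuses

**Lemma 5.5.** *Let $L=L_{r-2}$, let $0<\alpha<1$, and let*
$$w=\left(\frac1{s_1},\ldots,\frac1{s_{r-2}},\frac\alpha L,\frac{1-\alpha}L\right).$$
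*If $\alpha$ is irrational, then $\rho(w)=1/(2L^2)$. If $\alpha$ has denominator $b$ in lowest terms, then*
$$\frac1{2L^2}\le\rho(w)\le\frac1{2L^2}+\frac1{bL}.$$

*Proof.* The last two terms of $F_w(u)$ sum to $\{u/L\}+\kappa$. Here $\kappa=0$ if $\{u\alpha/L\}\le\{u/L\}$, and $\kappa=1$ otherwise. With $u=m+\theta$ as above,
$$F_w(u)=\theta+\kappa+\Big(\sum_{i\le r-2}\{m/s_i\}+\{m/L\}\Big).$$
The bracket is a nonnegative integer, and it vanishes exactly when $L\mid m$. So $F_w(u)<1$ exactly when $m=jL$ for an integer $j$ and $\{j\alpha+\theta\alpha/L\}\le\theta/L$. The second condition says that $j\alpha$ lies, modulo $1$, in
$$I_\theta=[-\theta\alpha/L,\ \theta(1-\alpha)/L].$$
Hence $\rho(w)=\frac1L\int_0^1\nu(\theta)\,d\theta$, where $\nu(\theta)$ is the density of such $j$.

If $\alpha$ is irrational, then $\nu(\theta)=\theta/L$. Otherwise put $B_1=b\alpha/L$ and $B_2=b(1-\alpha)/L$. Counting the multiples of $1/b$ in $I_\theta$ gives
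$$\nu(\theta)=\frac{1+\lfloor\theta B_1\rfloor+\lfloor\theta B_2\rfloor}b=\frac\theta L+\frac{1-\{\theta B_1\}-\{\theta B_2\}}b.$$
The claim follows because $0\le\int_0^1\{\theta B\}\,d\theta\le\frac12$ for every $B>0$. ∎

**Corollary 5.6.** *$c_n\le1/(2L_{n-3}^2)$. This value is approached by censuses with distinct integer populations.*

*Proof.* Take $\alpha=\varepsilon=1/b$ in Lemma 5.5 and Theorem 5.3, clear denominators, and let $b\to\infty$. ∎

## 6. Exact Guarantees for Three, Four and Five States

### 6.1 A Formula for the Frequency

For few states, $\rho(w)$ is determined by a second moment. Second moments of sawtooth sums are used in a similar way by Soundararajan (2022) to study factorial ratios. Define
$$D(w)=\sum_{i=1}^rg(w_i)-\sum_{1\le i<j\le r}g(w_i/w_j).$$

**Lemma 6.1.** *If $r=2$, then $\rho(w)=\frac12$. If $r=3$, then $\rho(w)=\frac{2-D(w)}{12}$. If $r=4$, then $\rho(w)=\frac{1-D(w)}{24}$.*

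*Proof.* On $\Lambda/\mathbb Z^r$, let $Z=\lfloor\sum_{i=1}^r\{y_i\}\rfloor$. It takes values in $\{0,\ldots,r-1\}$, and $\Pr(Z=0)=\rho(w)$. We have
$$Z-\frac{r-1}2=\sum_{i=1}^r\psi(y_i)-\psi(y_0).$$
The right side is odd almost everywhere, so the law of $Z$ is symmetric about $(r-1)/2$. This settles $r=2$.

By symmetry, the variance of $Z$ is $2\rho(w)$ when $r=3$ and $\frac14+4\rho(w)$ when $r=4$. By Lemma 4.2, the variance is also $(r+1-2D(w))/12$. ∎

For example, $w=(33,22,6,5)/66$ has $D(w)=7/11$ and $\rho(w)=1/66$.

### 6.2 Minimizing the Frequency

**Lemma 6.2.** *If $r=3$, then $\rho(w)\ge1/8$. If $r=4$, then $\rho(w)\ge1/72$.*

*Proof.* By Lemma 6.1, the claims are equivalent to $D\le\frac12$ and $D\le\frac23$ respectively. Put $g_i=g(w_i)$. Since $g_i\le w_i$, we have $\sum g_i\le1$. If two weights are equal, then $D\le1-1=0$. So assume the weights are distinct.

Since $g(w_i/w_j)\ge g_ig_j$,
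$$D\le\Phi(g_1,\ldots,g_r):=\sum_i g_i-\sum_{i<j}g_ig_j.$$
The symmetric function $\Phi$ is nondecreasing in each variable on nonnegative vectors with sum at most $1$. Also, the only $x\in(0,1)$ with $g(x)>\frac16$ are $\frac12,\frac13,\frac14,\frac15$.

*The case $r=3$.* If some weight is $\frac12$, use Lemma 5.5. Otherwise the largest weight, say $w_1$, exceeds $\frac13$ and is not a unit fraction. If $w_1=\frac23$, then $D\le g_1+w_2+w_3=\frac12$. If not, then $g_1\le\frac1{10}$, and there are three possibilities.

- No weight is $\frac13$. Then $D\le\Phi(\frac1{10},\frac14,\frac15)=\frac{91}{200}$.
- After relabeling, $w_2=\frac13$ and $g_3\le\frac16$. Then $D\le\Phi(\frac1{10},\frac13,\frac16)=\frac{89}{180}$.
- After relabeling, $w=(\frac5{12},\frac13,\frac14)$ or $w=(\frac7{15},\frac13,\frac15)$. Both have $D=\frac25$.

*The case $r=4$.* If both $\frac12$ and $\frac13$ are weights, use Lemma 5.5. If $\frac12$ is not a weight, then $D\le\Phi(\frac13,\frac14,\frac15,\frac16)=\frac{223}{360}<\frac23$.

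It remains to treat $w_1=\frac12$ with no weight equal to $\frac13$. Here
$$D\le\frac12+\sum_{j\ge2}\big(g(w_j)-g(2w_j)\big)-\sum_{2\le i<j}g_ig_j.$$
The term $g(w_j)-g(2w_j)$ equals $g_j/2$ if $w_j$ is rational with odd denominator, and is at most $0$ otherwise. Since $w_2+w_3+w_4=\frac12$, at most two of these weights have odd denominator. Such weights are distinct, less than $\frac12$, and different from $\frac13$. So their $g$-values $x\ge y$ satisfy $x\le\frac15$ and $y\le\frac17$, where a missing value is taken to be $0$. Thus
$$D\le\frac12+\frac x2+\frac y2-xy\le\frac12+\frac1{10}+\frac1{14}-\frac1{35}=\frac9{14}<\frac23.\qquad∎$$

Theorem 5.3, Corollary 5.6 and Lemmas 6.1 and 6.2 now give the exact values.

**Theorem 6.3** (Three, Four and Five States). *$c_3=1/2$, $c_4=1/8$ and $c_5=1/72$.*

## 7. The Guarantee for Any Number of States

We need a lower bound for $\mu(\Delta)$. Averkov, Krümpelmann and Nill (2020) prove that an $m$-dimensional lattice simplex with $k\ge1$ interior lattice points has volume at most $k(m+1)L_{m-1}^2/m!$. In the dimension $m=r$ of $\Delta$, this corresponds to a density of roughly $L_{r-1}^{-2}$, which is about the square of the target $L_{r-2}^{-2}$.

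We therefore work on the facet $y_0=1$, which has one dimension fewer. Let
$$X=\{x\in\Lambda:\ x_i>0\text{ for all }i,\ \ x_1+\cdots+x_r=1\}.$$
This set contains $w$. For $T\subset\{1,\ldots,r\}$, write
$$P_T(x)=\prod_{i\in T}x_i,\qquad\sigma_T(x)=\sum_{i\notin T}x_i.$$
A point of $X$ is useful only if it can be pushed some distance into $\Delta$ in the direction $-w$. So the task is to make a product of coordinates large while keeping every ratio $x_i/w_i$ under control.

### 7.1 Two Geometric Lemmas

The first lemma adapts Lemma 5 of Pikhurko (2001).

**Lemma 7.1.** *Let $x\in X$ satisfy $x\ge\lambda w$, where $0<\lambda\le1$, and let $|T|=r-1$. Then $\rho(w)\ge2^{-r-1}\lambda P_T(x)$.*

*Proof.* The point $y=x-\lambda w/2$ lies in $\Lambda$. It satisfies $y\ge x/2$ and has coordinate sum $1-\lambda/2$. Let
$$B=\{z\in\mathbb R^r:\ |z_i|<x_i/2\text{ for }i\in T,\ \ |z_1+\cdots+z_r|<\lambda/2\}.$$
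This set is convex and symmetric, and its volume is $\lambda P_T(x)$.

By periodicity, the average of $\mu(\xi+B/2)$ over $\xi\in[0,1)^r$ is $\mathrm{vol}(B/2)$. Choose $\xi$ with $\mu(\xi+B/2)\ge\mathrm{vol}(B/2)$, and choose a point $h\in\Lambda$ in this translate. Then $\xi+B/2-h\subset B$, so $\mu(B)\ge2^{-r}\lambda P_T(x)$.

Let $j$ be the index outside $T$. Since $\mu$ is invariant under $z\mapsto-z$, the set $B^+=\{z\in B:z_j\ge0\}$ has measure at least $\mu(B)/2$. Finally, $y+B^+\subset\Delta$. ∎

The second lemma is the step behind the product-sum inequalities. See the proof of Theorem 2.2 in Averkov, Krümpelmann and Nill (2020).

**Lemma 7.2** (Exchange). *Let $x\in X$, and let $T$ be a nonempty proper subset of $\{1,\ldots,r\}$. Suppose $0<b_i\le x_i$ for $i\in T$ and $\prod_{i\in T}b_i>\sigma_T(x)$. Then some $x'\in X$ satisfies*
$$|x_i'-x_i|<b_i\ \ (i\in T),\qquad x_i'\ge2x_i\ \ (i\notin T).$$

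*Proof.* For $m\in\mathbb R^T$, put $h=\sum_{i\in T}m_i$. The linear map $m\mapsto(m_i-hx_i)_{i\in T}$ has determinant $1-\sum_{i\in T}x_i=\sigma_T(x)$. So the symmetric convex set defined by $|m_i-hx_i|<b_i$ for $i\in T$ has volume greater than $2^{|T|}$. By Minkowski's theorem it contains a nonzero integer vector $m$.

If $h=0$, then all $|m_i|<1$, which is impossible. After a change of sign, $h\ge1$. Extend $m$ by zeros and put $x'=(h+1)x-m$. This point lies in $\Lambda$, has coordinate sum $1$, and satisfies the stated inequalities. In particular its coordinates are positive. ∎

### 7.2 The First Coordinates

A loss in an early coordinate is squared at each later step. So the first $k$ coordinates are handled with the sharp Lemma 4.3, at the price of a small $\lambda$. The idea of maximizing the least coordinate is due to Pikhurko (2001). Here the maximum is taken subject to a floor that depends on $w$.

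**Lemma 7.3.** *Let $1\le k\le r-2$ and $\eta=1/(2rL_k)$. There is an $x\in X$ with $x\ge\eta w$ such that one of the following holds:*

1. *every coordinate of $x$ is at least $\eta$;*
2. *$P_T(x)\ge(2r)^{-k}/L_k$ for some $T$ with $|T|=k$.*

*Proof.* The set $X'=\{x\in X:x_i\ge\min(w_i,\eta)\text{ for all }i\}$ is compact and contains $w$. All of its points satisfy $x\ge\eta w$. Choose $x\in X'$ whose least coordinate is as large as possible, and relabel so that $x_1\ge\cdots\ge x_r$. Assume alternative 1 fails, so that $x_r<\eta$.

We show by induction that
$$x_{t+1}\ge\frac1{2rL_t}\qquad(0\le t<k).\tag{3}$$
This is clear for $t=0$. Let $1\le t<k$. By induction $x_t>\eta$, so the numbers $y_i=x_i-\eta$ are positive for $i\le t$.

Suppose that $y_1\cdots y_j>x_{j+1}+\cdots+x_r$ for some $j\le t$. Apply Lemma 7.2 with $T=\{1,\ldots,j\}$ and $b_i=y_i$. The first $j$ coordinates of the new point exceed $\eta$, and the others have at least doubled. This point lies in $X'$ and has a larger least coordinate, a contradiction.

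Hence $y_1\cdots y_j\le1-(x_1+\cdots+x_j)\le1-(y_1+\cdots+y_j)$ for all $j\le t$. Lemma 4.3 gives
$$x_{t+1}+\cdots+x_r\ge\frac1{L_t}-t\eta\ge\frac1{2L_t},$$
which proves (3). Alternative 2 follows because $L_0\cdots L_{k-1}\le s_1\cdots s_k=L_k$. ∎

### 7.3 The Remaining Coordinates

The later coordinates are handled by small exchanges. These give a cruder product but cost little in $\lambda$.

**Lemma 7.4.** *Let $C=(16r)^r$, let $x\in X$, and let $1\le|T|\le r-2$. There are $x'\in X$ and $j\notin T$ such that*
$$x'\ge x/2\qquad\text{and}\qquad P_{T\cup\{j\}}(x')\ge P_T(x)^2/C.$$

*Proof.* Put $t=|T|$ and $P=P_T(x)$. We construct points $x^{(0)}=x,x^{(1)},\ldots$ of $X$, all satisfying $x^{(\nu)}\ge x/2$. Put
$$\theta_\nu=\big(\sigma_T(x^{(\nu)})/P\big)^{1/t}.$$
Stop if $\theta_\nu\ge1/(8r)$. Otherwise obtain $x^{(\nu+1)}$ by applying Lemma 7.2 to $x^{(\nu)}$ with $b_i=2\theta_\nu x_i$. This is allowed, since $b_i<x_i/2\le x_i^{(\nu)}$ and $\prod b_i=2^t\sigma_T(x^{(\nu)})$.

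The coordinates outside $T$ at least double at each step, so $\theta_{\nu+1}\ge2^{1/t}\theta_\nu$. For $i\in T$, the inequality $1-2^{-1/t}\ge1/(2t)$ gives
$$|x_i^{(\nu+1)}-x_i|\le2x_i(\theta_0+\cdots+\theta_\nu)\le\frac{2x_i\theta_\nu}{1-2^{-1/t}}\le4t\theta_\nu x_i<\frac{x_i}2.$$
So the condition $x^{(\nu+1)}\ge x/2$ is maintained.

Since $\theta_\nu$ grows geometrically, the process stops. It does so at a point $x'$ with $\sigma_T(x')\ge(8r)^{-t}P$. Let $x_j'$ be the largest coordinate outside $T$. Then
$$P_{T\cup\{j\}}(x')\ge2^{-t}P\cdot\frac{(8r)^{-t}P}r\ge\frac{P^2}C.\qquad∎$$

Switching from the first procedure to the second halfway through the coordinates balances the two losses.

**Theorem 7.5** (Any Number of States). *For every $n\ge3$,*
$$\frac{(16n)^{-2n\cdot2^{n/2}}}{L_{n-3}^2}\le c_n\le\frac1{2L_{n-3}^2}.$$
*Consequently $\ln(1/c_n)=2^{n-1}\ln\gamma+O(2^{n/2}\,n\ln n)$.*

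*Proof.* The upper bound is Corollary 5.6. For the lower bound, Theorem 6.3 lets us assume $n\ge5$. Fix a weight vector $w$ and apply Lemma 7.3 with $k=\lceil r/2\rceil\le r-2$.

Under alternative 1, Lemma 7.1 gives $\rho(w)\ge2^{-r-1}\eta^r$.

Under alternative 2, start from the given product $P_k\ge1/(CL_k)$ and apply Lemma 7.4 a total of $r-1-k$ times. The successive products satisfy $P_{t+1}/C\ge(P_t/C)^2$. The final point is at least $2^{-r}\eta w$, and it has $r-1$ coordinates with product
$$P_{r-1}\ge(C^2L_k)^{-2^{r-1-k}}\ge C^{-2^{r-k}}L_{r-2}^{-2}.$$
The last step uses $L_k^{2^{r-2-k}}\le L_{r-2}$. Now apply Lemma 7.1 with $\lambda=2^{-r}\eta$.

Under either alternative,
$$\rho(w)\,L_{r-2}^2\ge2^{-2r-1}\,\eta^r\,C^{-2^{r-k}}.$$
Since $L_k<2^{2^k}$, the negative base-$2$ logarithm of the right side is at most
$$\big(2r+1+r\log_2(2r)\big)+r2^k+r2^{r-k}\log_2(16r).$$
Put $R=r2^{n/2}\log_2(16r)$. Since $r\ge4$ and $k,\,r-k\le n/2$, the three terms are at most $R/4$, $R/6$ and $R$. Their sum is less than $2n\,2^{n/2}\log_2(16n)$, so Theorem 5.3 gives the lower bound.

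The asymptotic formula follows from $2\ln L_{n-3}=2^{n-1}\ln\gamma+O(1)$. ∎

## 8. Frequency of Safe House Sizes in the Webster, Dean and Huntington-Hill Methods

These methods round a large quota to a nearby integer from either side. As a result, a pigeonhole argument is enough.

**Theorem 8.1** (The Other Classical Methods). *Suppose the divisor function of $A$ satisfies $d(s)-s\to\delta\in(0,1)$, and put $K=\lceil1/\min(\delta,1-\delta)\rceil$. Then $c_n(A)\ge1/(nK^n)$. For the Webster, Dean and Huntington-Hill methods, $c_n(A)\ge1/(n2^n)$ and $c_3(A)=1$.*

*Proof.* Fix $p$. The sequence $Mp$ is equidistributed in its closure $G\subset\mathbb R^n/\mathbb Z^n$ with respect to the Haar probability measure $\nu$ of $G$. Every point of $G$ has integer coordinate sum. For $0<\beta\le1/K$, let $V_\beta$ be the set of points of $G$ that have a representative $z$ with $\sum z_i=0$ and all $|z_i|<\beta$. This set is open in $G$.

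Classify the points of $G$, represented by $x\in[0,1)^n$, according to the integers $\lfloor Kx_1\rfloor,\ldots,\lfloor Kx_n\rfloor$ and $\sum x_i$. There are at most $nK^n$ classes, and the difference of two points in one class lies in $V_{1/K}$. Translating a class of largest measure gives $\nu(V_{1/K})\ge1/(nK^n)$.

Now fix $\beta<1/K$. If $Mp\in V_\beta$, there is an integer vector $a$ with sum $M$ and all $|a_i-Mp_i|<\beta$. For large $M$ this gives $d(a_i-1)<Mp_i<d(a_i)$ for every $i$. An apportionment with multiplier $\tau\ge M$ is then at least $a$, and one with $\tau\le M$ is at most $a$. So $a$ is the only apportionment of $M$ seats, and $M$ is safe. Equidistribution gives $\varphi_A(p)\ge\nu(V_\beta)$. Let $\beta$ increase to $1/K$.

The three named methods have $\delta=\frac12$ and $K=2$. For these methods and fixed $p$, any apportionment has $a_i=\tau p_i+e_i$ with $|e_i|\le\frac12+o(1)$ as $M\to\infty$. When $n=3$,
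$$|a_i-Mp_i|=\Big|(1-p_i)e_i-p_i\sum_{j\ne i}e_j\Big|\le\frac{1+p_i}2+o(1).$$
So every sufficiently large house size is safe. ∎

## 9. Discussion of the Results

If the shares $p_i$ are linearly independent over $\mathbb Q$, then $\Lambda=\mathbb R^r$ and $\rho(w)=1/r!$. By Theorem 5.3, the infimum of the Jefferson or Adams frequency over such censuses is $1/(n-1)!$. This agrees with the limit law of Janson (2014). The table compares the guarantees.

| $n$ | Jefferson and Adams, independent shares | Jefferson and Adams, all censuses | Webster, Dean and Huntington-Hill, all censuses |
|---|---|---|---|
| 3 | $1/2$ | $1/2$ | $1$ |
| 4 | $1/6$ | $1/8$ | $\ge1/64$ |
| 5 | $1/24$ | $1/72$ | $\ge1/160$ |
| 6 | $1/120$ | $\le1/3528$ | $\ge1/384$ |
| 7 | $1/720$ | $\le1/6523272$ | $\ge1/896$ |

Arithmetic relations do not affect the worst case for three states, but they do for every $n\ge4$. From $n=6$ onward, the Jefferson and Adams methods have a strictly weaker guarantee than the other three.

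The results also constrain probability formulas such as those of Wunder and Cutrone (2025). For any fixed distribution of the census, Fatou's lemma gives
$$\limsup_{N\to\infty}\frac1N\sum_{M=n}^N\Pr(A\text{ violates quota with }M\text{ seats})\le1-c_n(A).$$
For the Jefferson and Adams methods with three, four and five states, the right side is $1/2$, $7/8$ and $71/72$. Point masses at the censuses of Corollary 5.6 show that these constants cannot be lowered.

## 10. Conclusion and Next Steps

No census makes one of the five classical methods violate quota at almost every house size. Under the Jefferson and Adams methods a census can come doubly exponentially close to doing so, at a rate set by Sylvester's sequence.

Two questions remain. First, we conjecture that $c_n=1/(2L_{n-3}^2)$ for every $n\ge3$. This is proved here for $n\le5$, and for larger $n$ only up to the factor in Theorem 7.5. The first open case is $c_6=1/3528$. Second, Theorem 8.1 gives only a lower bound when $n\ge4$, and we do not know the true order of the guarantee for the Webster, Dean and Huntington-Hill methods.
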